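# Sharp ELBO Thresholds for Gene-Wise Decision-Making with Variational Autoencoders on Count Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational autoencoder (VAE) supplies neither the true model nor that model's posterior. Its population ELBO falls short of the ideal value by some Δ > 0, which adds up both errors. We determine how large Δ may be before decisions fail.

We consider G counts ("genes") that are conditionally independent given unobserved expression levels. The noise is known, has bounded mean, and returns zero with probability bounded below. The target is the true posterior expectation of a test function that satisfies a one-gene stability condition, and error is averaged over genes. The joint law of the expression levels and the VAE architecture are arbitrary.

There are two thresholds. If Δ = o(log G), the variational distribution itself is asymptotically correct. If Δ = o(√G), the posterior of the fitted model is correct, and so is an average of encoder passes in which a suitable number of random genes are set to zero.

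A binary example shows that both orders are sharp. At order log G, the plugin estimator can fail, as can every method that uses the encoder only at the observed input and makes subexponentially many black-box decoder calls. At order √G, every method with subexponentially many training cells can fail. The positive results give asymptotic false discovery rate control for lists containing a fixed fraction of the genes.

## 1 Introduction

Auto-encoding variational Bayes [2] fits a latent variable model together with an approximation to its posterior. In single-cell genomics, the pair is then used to decide which genes are differentially expressed [3]. Lopez et al. [1] distinguish three ways to do so: plug in the variational distribution, reweight it by importance sampling, or sample the model posterior by an iterative method. They ask whether any of these leads to good decisions, given that both the model and the encoder may be wrong. They recommend selecting a model by a held-out bound and then combining several refitted proposals. Their theory covers probabilistic PCA.

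General results leave the question largely open. Importance sampling needs a number of particles exponential in the forward KL divergence [4], which the ELBO does not control. Generic error bounds for variational posteriors need a small divergence [5], yet for exponential-family VAEs an exactly tight ELBO forces a generalized linear model [6]. Transport inequalities tolerate a growing gap but require a weakly dependent posterior [7]. None of these tools addresses the error in the model.

We answer the question for gene-wise decisions from count data, with no assumption on the dependence between genes. Let G be the number of genes and Δ the total ELBO deficit, in nats per cell. Under the two assumptions of Section 2.3, the worst-case picture is as follows.

| Method | Error vanishes if | Can have constant error if |
|---|---|---|
| Plugin estimator | Δ = o(log G) | Δ is of order log G |
| Best method using the encoder only at the observed input and $e^{o(G)}$ decoder calls | Δ = o(log G) | Δ ≤ 400 log G |
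| Exact posterior of the fitted model | Δ = o(√G) | Δ is of order √G |
| Encoder averaged over input dropout | Δ = o(√G) | Δ is of order √G |
| Best method with full access to the VAE | Δ = o(√G) | Δ is of order √G |

The lower bounds use a binary noise model and allow $e^{o(G)}$ training cells.

Three conclusions follow. First, a bounded variational gap is asymptotically harmless, however heavy the tails of the importance weights. Second, held-out likelihood does certify posterior probabilities, and √G is the precision required. Third, between the two thresholds, reweighting can need exponentially many decoder calls where a bounded number of encoder calls on perturbed inputs suffices. That procedure requires no change to training.

After the background (Section 2), we state the upper bounds (Section 3) and the lower bounds (Section 4). We then apply them to multiple testing (Section 5). Proofs are in the appendices.

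## 2 Background

### 2.1 Auto-encoding variational Bayes

A cell has expression levels $h=(h_1,\dots,h_G)\in\mathcal H^G$, where $\mathcal H$ is a standard Borel space. They are drawn from an unknown and arbitrary distribution $\Pi$. Given $h$, the counts $x_g\in\mathbb N^d$ are independent, with known laws $k(\cdot\mid h_g)$. We take $d=1$ for one cell and $d=2$ to compare two cells. Let $P$ be the law of $x$.

A VAE consists of a prior $p(z)$ on any latent space, a decoder $h_\theta(z)\in\mathcal H^G$, and an encoder $q_\phi(z\mid x)$. Its generative model is $p_\theta(x,z)=p(z)\prod_g k(x_g\mid h_{\theta,g}(z))$. Its *deficit* is

$$
\Delta=\mathbb E\log P(x)-\mathbb E\,\mathrm{ELBO}(x)
=\underbrace{\mathrm{KL}(P\,\|\,p_\theta)}_{\Delta_{\mathrm M}}+\mathbb E\,\mathrm{KL}\big(q_\phi(z\mid x)\,\|\,p_\theta(z\mid x)\big).
$$

The two terms are the model error and the variational gap. Ranking VAEs by population ELBO is the same as ranking them by Δ.

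Importance-weighted training is included. The law of a resampled particle has an ELBO at least as large as the importance-weighted bound [15], so it can serve as $q_\phi$.

### 2.2 Approximation of posterior expectations

Fix a measurable $f:\mathcal H\to[0,1]$. Decisions about gene $g$ rest on

$$
\mathcal Q_g(x)=\mathbb E[f(h_g)\mid x],
$$

computed under the **true** distribution $\Pi$. We measure an estimator by

$$
\mathrm{MAE}(\hat{\mathcal Q})=\frac1G\sum_{g=1}^G\mathbb E\,\big|\hat{\mathcal Q}_g-\mathcal Q_g(x)\big| .
$$

The plugin value and the model posterior value are

$$
\mathcal Q^{\mathrm P}_g(x)=\mathbb E_{q_\phi(z\mid x)}f(h_{\theta,g}(z)),\qquad
\mathcal Q^{\theta}_g(x)=\mathbb E_{p_\theta(z\mid x)}f(h_{\theta,g}(z)).
$$

Estimating $\mathcal Q^{\mathrm P}$ from $n$ samples adds at most $1/(2\sqrt n)$ to its error. Importance sampling and iterative samplers aim at $\mathcal Q^\theta$.

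### 2.3 Noise models

Both of our assumptions concern a single gene. Write $|v|$ for the total count of $v\in\mathbb N^d$.

**Assumption 1.** There is $\kappa>0$ such that $k(0\mid h)\ge\kappa$ and $\sum_v|v|\,k(v\mid h)\le1/\kappa$ for all $h\in\mathcal H$.

For a signed measure $\mu$ on $\mathcal H$, let $K\mu(v)=\int k(v\mid h)\,\mu(dh)$. We write $\|\cdot\|$ for the total variation norm, normalized so that probability measures have norm one.

**Assumption 2.** The function $f$ is *regular*: there are $L<\infty$ and $\gamma\in(0,1]$ such that $\|K(f\mu)\|\le L\|K\mu\|^\gamma$ whenever $\|\mu\|\le1$.

This is a quantitative form of identifiability.

**Proposition 1.** *(Regular functions)*

1. If $\mathcal H$ is finite and the laws $k(\cdot\mid h)$ are linearly independent, every $f$ is regular with $\gamma=1$.
2. Suppose the $d$ coordinates of $x_g$ are independent Poisson counts, or negative binomial counts of fixed shape, with means $h_g$ in a compact box $\mathcal H$. Then Assumption 1 holds, and every continuous $f$ is a uniform limit of regular functions.

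Throughout, $C$ denotes constants that depend only on $(\kappa,d,L,\gamma)$. They do not depend on $G$, $\Pi$ or the VAE.

## 3 Theoretical analysis for count data

Assumptions 1 and 2 are in force in this section.

### 3.1 Model selection

We first ask whether a good likelihood implies a good posterior.

**Theorem 1.** *(Model posterior)* For every $\Pi$ and every VAE,

$$
\mathrm{MAE}(\mathcal Q^\theta)\le C\left(\frac{1+\Delta_{\mathrm M}}{\sqrt G}\right)^{\gamma/4}.
$$

The model may be nearly singular with respect to the data distribution and still give correct posterior marginals. This supports the model selection step of [1].

Inequalities between marginal fit and posterior error are central to empirical Bayes in fixed dimension [10]. In arbitrary dimension, the closest earlier results are the mismatched estimation identities for Gaussian and Poisson noise [8, 9]. They express $\Delta_{\mathrm M}$ as an integral of excess estimation error over noise levels. They therefore control most levels, but not the level at which the data were collected. Theorem 1 concerns that level.

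The proof uses the fact that zeros occur naturally, so that setting one random gene to zero moves the data distribution by only $O(G^{-1/2})$. We apply this fact to the variational formula for the KL divergence of [18].

### 3.2 Plugin estimation

The same fact constrains every posterior.

**Lemma 1.** *(Decorrelation)* For every $\Pi$,

$$
\frac1{G^2}\sum_{g,g'}\mathbb E\,\big|\mathrm{Cov}\big(f(h_g),f(h_{g'})\mid x\big)\big|\le C\,G^{-\gamma/4}.
$$

The pinning lemma [16] gives decorrelation after extra side information is revealed. Here none is needed. Our argument is an analogue of the $\sqrt G$ bound on the total influence of a monotone Boolean function [17].

Lemma 1 implies that a part of the posterior whose marginals differ substantially from the whole has polynomially small mass. An encoder must pay a multiple of $\log G$ nats to concentrate there.

**Theorem 2.** *(Plugin estimator)* For every $\Pi$, every VAE and every $G\ge2$,

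$$
\mathrm{MAE}(\mathcal Q^{\mathrm P})\le\frac{4\Delta/\gamma+C}{\log G}.
$$

By comparison, Pinsker's inequality gives a vanishing error only when $\Delta\to0$.

### 3.3 Input dropout

For larger deficits we use the following procedure, with parameters $m$ and $n$.

1. For $i=1,\dots,n$, form $x^{(i)}$ from $x$ by setting each gene to zero independently with probability $m/G$.
2. Draw $z_i\sim q_\phi(z\mid x^{(i)})$.
3. Return $\hat{\mathcal Q}^{\mathrm D}_g=\frac1n\sum_i f(h_{\theta,g}(z_i))$.

It uses no importance weights. The deficit Δ below is still that of the ordinary ELBO on unperturbed data.

**Theorem 3.** *(Input dropout)* For every $\Pi$, every VAE, every $0<m\le\sqrt G$ and every $n\ge1$,

$$
\mathrm{MAE}(\hat{\mathcal Q}^{\mathrm D})\le C\left(\frac{1+\Delta}{m}+\frac m{\sqrt G}\right)^{\gamma/4}+\frac1{2\sqrt n}.
$$

The first term vanishes whenever $1+\Delta\ll m\ll\sqrt G$. Each inequality has its own role. An encoder error that survives the removal of $m$ genes must cost a multiple of $m$ nats. Fewer than $\sqrt G$ extra zeros are statistically invisible, so the encoder stays on inputs for which its ELBO is controlled.

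Averaging over perturbations is a familiar idea, used in Monte Carlo dropout [19], self-supervised denoising [20] and variational bagging [21]. The closest theory concerns compression-based denoising, where a good lossy code behaves like a single posterior draw [11, 12, 13]. A further step that pools statistics across positions then gives a universal denoiser [14]. Those results are asymptotic and assume a stationary ergodic source. Theorem 3 holds at finite $G$ for every $\Pi$.

## 4 Limitations of posterior estimators

Our lower bounds use the *binary model*: $\mathcal H=\{0,1\}$, $f(h)=h$, and $x_g$ is $h_g$ flipped with probability $1/4$. Both assumptions hold, with $\gamma=1$. In this section $c>0$ is an absolute constant.

A *single-input procedure with budget $n$* knows $k$ and $p(z)$. It receives $x$, the distribution $q_\phi(\cdot\mid x)$, and $n$ independent training cells. It may evaluate the decoder at $n$ adaptively chosen points. This class contains self-normalized and annealed importance sampling and MCMC. It also contains multiple importance sampling with proposals refitted from scratch, as in [1].

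**Theorem 4.** *(Failure at order $\log G$)* In the binary model, the following hold for all large $G$.

1. For every $D\ge1$, there are $\Pi$ and a VAE with $\Delta\le D$ and $\mathrm{MAE}(\mathcal Q^{\mathrm P})\ge c\min(1,D/\log G)$.
2. For every single-input procedure with budget at most $e^{G/200}$, there are $\Pi$ and a VAE with $\Delta\le400\log G$ on which its MAE is at least $0.08$. This VAE has a standard normal prior and a Gaussian encoder.

Together with Theorem 2, part 1 identifies the worst-case plugin error up to constants for every deficit bound $D\ge1$.

On the instances of part 2, input dropout with $m=G^{1/4}$ has error at most $o(1)+1/(2\sqrt n)$. This is an exponential separation between perturbing the encoder's input and correcting its output. The construction freezes one posterior draw per input, using the idea of channel simulation with logarithmic overhead [22, 23].

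**Theorem 5.** *(Failure at order $\sqrt G$)* Fix $t\in(0,1]$. In the binary model, for all large $G$, there is a VAE with zero variational gap and the following property. For every estimator that knows the VAE and receives $x$ and at most $e^{ct^2G}$ training cells, there is a $\Pi$ with $\Delta\le t\sqrt G$ on which its MAE is at least $ct^2$.

The example is a random code just below channel capacity. The scale $\sqrt G$ is that of the second-order term in channel coding [24].

## 5 Multiple testing and differential gene expression

Call gene $g$ non-null if $h_g\in\mathcal H_1$, and choose $f\le\mathbf 1_{\mathcal H_1}$.

**Corollary 1.** *(False discovery rate)* Let $\hat{\mathcal Q}$ and a gene list $\mathcal L$ be computed from $x$ and independent randomness. Suppose that $\mathcal L$ is either empty, or has at least $\tau G$ genes and satisfies $|\mathcal L|^{-1}\sum_{g\in\mathcal L}(1-\hat{\mathcal Q}_g)\le\alpha$. Then, under the true distribution,

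$$
\mathrm{FDR}\le\alpha+\mathrm{MAE}(\hat{\mathcal Q})/\tau .
$$

Suppose further that Assumption 1 holds and that $f$ is a uniform limit of regular functions. Then $\mathrm{MAE}\to0$ as $G\to\infty$ in each of these cases:

- for $\mathcal Q^{\mathrm P}$, if $\Delta=o(\log G)$;
- for $\mathcal Q^\theta$, if $\Delta_{\mathrm M}=o(\sqrt G)$;
- for $\hat{\mathcal Q}^{\mathrm D}$, if $1+\Delta\ll m\ll\sqrt G$ and $n\to\infty$.

The decisions are also nearly optimal. Let calling gene $g$ cost $\lambda(1-f(h_g))$ and omitting it cost $(1-\lambda)f(h_g)$. Whenever the rule $\hat{\mathcal Q}_g>\lambda$ disagrees with the Bayes rule, it loses $|\mathcal Q_g-\lambda|\le|\hat{\mathcal Q}_g-\mathcal Q_g|$. Its average regret is therefore at most the MAE.

For differential expression between independent cells $a$ and $b$, take $d=2$ and $h_g=(h_{ag},h_{bg})$, with means in a compact interval of $(0,\infty)$. Use the product of the two VAEs, whose deficit is the sum of the two deficits. The hypothesis in [1] is $|\log(h_{ag}/h_{bg})|\ge\delta$. Let $f$ rise continuously from 0 at log-fold change $\delta$ to 1 at a slightly larger value. By Proposition 1, Corollary 1 applies to Poisson and fixed-shape negative binomial noise, under any dependence between genes.

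## 6 Discussion

For gene-wise decisions, a single number determines which methods can be trusted in the worst case. Below order $\log G$, no correction is needed. Between $\log G$ and $\sqrt G$, the fitted model is adequate, but correcting the encoder's output can be exponentially harder than perturbing its input. From order $\sqrt G$ onward, further assumptions on $\Pi$ are necessary.

The results have several limits.

- The noise must be known, with zeros of non-negligible probability.
- Errors are averaged over genes. Nothing is claimed for one prespecified gene or for a class label.
- Held-out ELBOs estimate differences in Δ, but not Δ itself.
- The thresholds are sharp, but we do not claim that the exponents in Theorems 1 and 3 are.
- The lower bounds are worst-case constructions with very large lookup tables. Reweighting may do much better for smooth decoders.

## Broader impact

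These results identify conditions under which a false discovery rate reported by a deep generative model is trustworthy. Our constants are not optimized, and we report no experiments. The theorems should not be read as a numerical certificate for a particular dataset.

# Appendices

Appendix A proves the upper bounds, Appendix B the lower bounds, and Appendix C the remaining statements.

## A Proofs of the upper bounds

We may assume that the deficit appearing in each statement is finite. Pushing the prior and the encoder through the decoder changes no estimator and, by data processing, does not increase Δ. We therefore take $z=h$.

Write $q(\cdot\mid x)$ for the encoder. Write $\Pi'$, $P'$ and $\mathbb E'$ for the model's prior, marginal and expectation.

Let $x^A$ be $x$ with the genes in $A$ set to zero, and let $x^g=x^{\{g\}}$. Let $x_{-A}$ denote the coordinates outside $A$. The supports of $P$ and $P'$ are closed under zeroing.

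For any integrable $F$, conditional independence gives $\mathbb EF(h,x^g)=\mathbb E[F(h,x)\mathbf 1\{x_g=0\}/k(0\mid h_g)]$. Hence

$$
\sum_g\mathbb E\big[F(h,x^g)-F(h,x)\big]=\mathbb E[F(h,x)\,S],\qquad
S=\sum_g\left(\frac{\mathbf 1\{x_g=0\}}{k(0\mid h_g)}-1\right).\tag{1}
$$

Given $h$, the terms of $S$ are independent and centered. Each has variance at most $1/\kappa$ and range of length at most $1/\kappa$. Using Hoeffding's lemma for the second bound,

$$
\mathbb ES^2\le G/\kappa,\qquad \mathbb Ee^{\lambda S}\le e^{\lambda^2G/(8\kappa^2)}.\tag{2}
$$

Both displays hold for every prior, and so also under $\mathbb E'$.

Let $\rho=P/P'$, with $\rho=0$ outside the support of $P'$. Since $r|\log r|$ and $r\log^2r$ are at most 1 on $[0,1]$,

$$
\mathbb E(\log\rho)_-\le1,\qquad \mathbb E(\log\rho)_-^2\le1,\qquad \mathbb E(\log\rho)_+\le1+\Delta_{\mathrm M}.\tag{3}
$$

Finally, for probability measures $\nu,\nu'$ on $\mathcal H$, Assumption 2 gives

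$$
\|K(f(\nu-\nu'))\|\le2L\,\|K\nu-K\nu'\|^\gamma.\tag{4}
$$

### A.1 Proof of Theorem 1

Put $t=(1+\Delta_{\mathrm M})/\sqrt G$. We may assume $t\le1$. Let $W=2e^{\sqrt G}/\kappa$. For a function $y$ of $x$ with values in $[0,W]$, define

$$
\Psi(y)=\mathbb E\log y(x)-\mathbb E'y(x).
$$

Maximizing separately at each $x$ shows that $\rho_W=\min(\rho,W)$ maximizes $\Psi$. Set $y_g(x)=\rho_W(x^g)$.

*Step 1: Ignoring one gene costs little.* Applying (1) under both priors,

$$
\sum_g\big[\Psi(\rho_W)-\Psi(y_g)\big]=-\mathbb E[S\log\rho_W]+\mathbb E'[S\rho_W].
$$

By (3), $\mathbb E\log^2\rho_W\le(1+\Delta_{\mathrm M})\log W+1\le CtG$. By (2) and Cauchy–Schwarz, the first term is at most $CG\sqrt t$.

The second term is at most $\mathbb E'[\rho|S|]$. The law with density $\rho(x)$ relative to the model's joint law has KL divergence $\Delta_{\mathrm M}$ from it. The Donsker–Varadhan inequality and (2) give

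$$
\lambda\,\mathbb E'[\rho|S|]\le\Delta_{\mathrm M}+\log2+\lambda^2G/(8\kappa^2).
$$

With $\lambda=\sqrt{(1+\Delta_{\mathrm M})/G}$, the second term is at most $C\sqrt{G(1+\Delta_{\mathrm M})}\le CG\sqrt t$. Therefore

$$
\frac1G\sum_g\big[\Psi(\rho_W)-\Psi(y_g)\big]\le C\sqrt t.\tag{5}
$$

*Step 2: That cost controls the one-gene conditionals.* Fix $g$ and $x_{-g}$ with $P(x_{-g})>0$. Let $\nu$ and $\nu'$ be the laws of $h_g$ given $x_{-g}$ under the truth and the model. Put

$$
u=K\nu,\qquad u'=K\nu',\qquad b=\frac{u(0)}{u'(0)}\le\frac1\kappa,\qquad \bar\rho=\frac{P(x_{-g})}{P'(x_{-g})}.
$$

Let $E_g=\{0<\bar\rho\le e^{\sqrt G}\}$. By data processing, (3) also holds for $\bar\rho$, so $P(E_g^c)\le t$. On $E_g$ we have $y_g=\bar\rho b\le W/2$.

Define $\hat y_g=y_g\,(1+\epsilon\,\sigma(x_g))$, where $\sigma=\mathrm{sign}(u-bu')$ and $\epsilon=\|u-u'\|/4\le1/2$ on $E_g$. Elsewhere set $\hat y_g=y_g$. Then $\hat y_g$ takes values in $[0,W]$.

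We have $\log(1+r)\ge r-r^2$ for $|r|\le1/2$. Also $|1-b|\le\|u-bu'\|$, so $\|u-u'\|\le2\|u-bu'\|$. It follows that

$$
\Psi(\rho_W)-\Psi(y_g)\ge\Psi(\hat y_g)-\Psi(y_g)
\ge\mathbb E\big[\mathbf 1_{E_g}(\epsilon\|u-bu'\|-\epsilon^2)\big]
\ge\tfrac1{16}\,\mathbb E\big[\mathbf 1_{E_g}\|u-u'\|^2\big].
$$

Combining this with (5) gives $G^{-1}\sum_g\mathbb E\|u-u'\|^2\le C\sqrt t+4t\le C'\sqrt t$.

*Step 3: Posterior expectations.* At $x_g=v$ we have $u(v)\mathcal Q_g=K(f\nu)(v)$ and $u'(v)\mathcal Q^\theta_g=K(f\nu')(v)$. Hence, by (4),

$$
\sum_vu(v)\,|\mathcal Q_g-\mathcal Q_g^\theta|\le\|K(f(\nu-\nu'))\|+\|u-u'\|\le C\|u-u'\|^\gamma .
$$

Average over $x_{-g}$ and $g$, and apply Jensen's inequality. The result is $Ct^{\gamma/4}$. ∎

### A.2 Proof of Lemma 1

Let $F=F(h)$ take values in $[0,1]$. Put $b(x)=\mathbb E[F\mid x]$ and $b_{-g}=\mathbb E[F\mid x_{-g}]$.

*Step 1: Total influence.* Since $b(x^g)$ is a function of $x_{-g}$, the projection property of conditional expectation gives

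$$
\mathbb E(b(x)-b_{-g})^2\le\mathbb E(b(x)-b(x^g))^2=\mathbb E(F-b(x^g))^2-\mathbb E(F-b(x))^2 .
$$

By (1) and (2), the sum over $g$ of the right side is $\mathbb E[(F-b(x))^2S]\le\sqrt{G/\kappa}$. Thus

$$
\frac1G\sum_g\mathbb E|b(x)-b_{-g}|\le(\kappa G)^{-1/4}.
$$

*Step 2: Covariances.* Given $x_{-g}$, define the signed measure $\mu(\cdot)=\mathbb E[(F-b_{-g})\mathbf 1\{h_g\in\cdot\}\mid x_{-g}]$. Then $\|\mu\|\le1$ and $\mathbb E\|K\mu\|=\mathbb E|b(x)-b_{-g}|$. Moreover,

$$
\mathrm{Cov}(F,f(h_g)\mid x)=\mathbb E[(F-b_{-g})f(h_g)\mid x]-(b(x)-b_{-g})\,\mathcal Q_g(x).
$$

The mean absolute value of the first term is $\mathbb E\|K(f\mu)\|$. By Assumption 2 and Jensen's inequality,

$$
\mathbb E|\mathrm{Cov}(F,f(h_g)\mid x)|\le(L+1)\big(\mathbb E|b(x)-b_{-g}|\big)^\gamma .
$$

Average over $g$ using Step 1. Then take $F=f(h_{g'})$ and average over $g'$. ∎

### A.3 Proof of Theorem 2

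We may assume $1+\Delta\le\log G$, since the MAE is at most 1. Let $\sigma_g(x)=\mathrm{sign}(\mathcal Q^{\mathrm P}_g(x)-\mathcal Q_g^\theta(x))$ and

$$
T(x,h)=\frac1G\sum_g\sigma_g(x)\big(f(h_g)-\mathcal Q_g^\theta(x)\big)\in[-1,1].
$$

Under $P(x)q(dh\mid x)$, the mean of $T$ is $G^{-1}\sum_g\mathbb E|\mathcal Q^{\mathrm P}_g-\mathcal Q^\theta_g|$. Under the model, $\mathbb E'T=0$, and Lemma 1 applied to $\Pi'$ gives $\mathbb E'T^2\le CG^{-\gamma/4}$.

The KL divergence between these two joint laws is Δ. Also $e^{\lambda T}\le1+\lambda T+e^\lambda T^2$ for $\lambda\ge0$. The Donsker–Varadhan inequality yields

$$
\frac\lambda G\sum_g\mathbb E|\mathcal Q^{\mathrm P}_g-\mathcal Q^\theta_g|\le\Delta+\log\big(1+Ce^\lambda G^{-\gamma/4}\big).
$$

Take $\lambda=(\gamma/4)\log G$. By Theorem 1, $\mathrm{MAE}(\mathcal Q^\theta)\le C(\log G/\sqrt G)^{\gamma/4}\le C'/\log G$. The triangle inequality completes the proof. ∎

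### A.4 Proof of Theorem 3

Put $\eta=m/G$, $s=m/\sqrt G$ and $\varepsilon=(1+\Delta)/m+s$. We may assume $\varepsilon\le1$. Let $A$ and $B$ be random sets, independent of each other and of $(h,x)$, that contain each gene independently with probability $\eta$. Let $y=x^B$, with law $\tilde P$.

*Step 1: Dropout is nearly invisible.* Zeroing a gene with probability $\eta'\le2\eta$ changes its law given $h$ by a $\chi^2$ divergence of at most $4\eta^2/\kappa$. Doing so independently for up to $G$ genes changes the joint law of $(h,x)$ by a $\chi^2$ divergence of at most

$$
(1+4\eta^2/\kappa)^G-1\le Cs^2 .
$$

By Cauchy–Schwarz, the mean of any $F$ then changes by at most

$$
Cs\,(\mathbb EF^2)^{1/2},\tag{6}
$$

where the second moment is taken under the unperturbed law. Taking $F=(f(h_g)-\mathcal Q_g(x))^2$ and using orthogonality gives

$$
\mathbb E\big(\mathcal Q_g(x^A)-\mathcal Q_g(x)\big)^2\le Cs.\tag{7}
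$$

*Step 2: The deficit on perturbed inputs.* Let $\mathcal B=\{y:\tilde P(y)>2P(y)\}$. Then $\tilde P(\mathcal B)\le2(\tilde P(\mathcal B)-P(\mathcal B))\le Cs$.

For the analysis only, let $\tilde q$ equal the true posterior on $\mathcal B$ and equal $q$ elsewhere. Replacing $q$ by $\tilde q$ changes the MAE of the procedure by at most $Cs$.

The pointwise deficit $\log P(y)-\mathrm{ELBO}(y)$ is at least $\log\rho(y)$. By (3), its positive part has $P$-mean at most $1+\Delta$. Let $\tilde\Pi=(\Pi+\Pi')/2$. Using $\tilde\Pi\ge\Pi/2$ on $\mathcal B$ and $\tilde\Pi\ge\Pi'/2$ elsewhere,

$$
\mathrm{KL}\Big(\tilde P(y)\tilde q(dh\mid y)\,\Big\|\,\tilde\Pi(dh)\prod_gk(y_g\mid h_g)\Big)
\le\mathrm{KL}(\tilde P\|P)+\log2+2(1+\Delta)\le C(1+\Delta).\tag{8}
$$

From now on, $h'\sim\tilde q(\cdot\mid y)$.

*Step 3: Held-out genes look like noise around $h'$.* First fix the set $A$. For $g\in A$, let

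$$
R_{g,A}=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(y_g\mid x_{-A},h'_g)\,\big\|\,k(\cdot\mid h'_g)\big).
$$

Write $k_A=\bigotimes_{g\in A}k(\cdot\mid h'_g)$. The KL divergence is convex, and it is superadditive against a product measure. Hence

$$
\begin{aligned}
\sum_{g\in A}R_{g,A}&\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(y_A\mid x_{-A},y_{-A},h')\,\|\,k_A\big)\\
&=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(y_A\mid y_{-A},h')\,\|\,k_A\big)+I(y_A;x_{-A}\mid y_{-A},h').
\end{aligned}
$$

By the chain rule and (8), the first term is at most $C(1+\Delta)$. Since $h'$ depends on $x$ only through $y$, the second is at most

$$
I(y_A,h';x_{-A}\mid y_{-A})=I(y_A;x_{-A}\mid y_{-A})\le\sum_{g\in A}\big[H(y_g\mid y_{-A})-H(y_g\mid x_{-g})\big].
$$

The last step uses subadditivity of entropy and the bound

$$
H(y_A\mid x_{-A},y_{-A})\ge\sum_{g\in A}H(y_g\mid x_{-g},y_{-g})=\sum_{g\in A}H(y_g\mid x_{-g}).
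$$

These entropies are finite. Indeed, every law $u$ on $\mathbb N^d$ with mean total count at most $1/\kappa$ satisfies

$$
\sum_vu(v)\log^2u(v)\le C.\tag{9}
$$

To see this, use $\log^2u(v)\le C(|v|+2)$ when $u(v)\ge(|v|+2)^{-4d}$. Otherwise use $u\log^2u\le C\sqrt u\le C(|v|+2)^{-2d}$.

Now let $A$ be random, conditioned on $g\in A$. Let $w$ be $x_{-g}$ with the genes in $A\cup B$ zeroed. This is a function of $(A,y_{-A})$, and its zeroing rate is at most $2\eta$. Let $u(\cdot\mid x_{-g})$ be the law of $y_g$ given $x_{-g}$. By Gibbs' inequality,

$$
\mathbb E_A\big[H(y_g\mid y_{-A})\mid g\in A\big]-H(y_g\mid x_{-g})
\le\mathbb E[-\log u(y_g\mid w)]-\mathbb E[-\log u(y_g\mid x_{-g})].
$$

The variable $y_g$ is independent of the other genes given $h$. The computation behind (6) therefore applies to the pairs $(y_g,w)$ and $(y_g,x_{-g})$. With (9), it bounds the right side by $Cs$.

Averaging over $A$ and dividing by $\eta G=m$, we obtain

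$$
\frac1G\sum_g\mathbb E_A[R_{g,A}\mid g\in A]\le C\varepsilon.\tag{10}
$$

*Step 4: One gene.* Fix $A\ni g$ and condition on $x_{-A}$. Let $\nu$, $\nu'$ and $\Gamma$ be the conditional laws of $h_g$, $h'_g$ and $(h'_g,x_g)$. Put $e=\|\Gamma-\nu'\otimes k\|\le2$.

Since $y_g\ne x_g$ with probability at most $\eta$, Pinsker's inequality gives $\mathbb Ee\le\sqrt{2R_{g,A}}+2\eta$. The second marginal of $\Gamma$ is $K\nu$, so $\|K\nu-K\nu'\|\le e$. The conditional law of $(h_g,x_g)$ is $\nu\otimes k$.

By (4), every function $\psi(x_{-A},x_g)$ with $|\psi|\le1$ therefore satisfies

$$
\big|\mathbb E[(f(h'_g)-f(h_g))\,\psi]\big|\le\mathbb E[e+2Le^\gamma]\le C\big(\sqrt{R_{g,A}}+\eta\big)^\gamma.\tag{11}
$$

*Step 5: Test one pass against another.* Let $V_g(y)=\int f(h_g)\,\tilde q(dh\mid y)$ and

$$
M_g(x)=\mathbb E[f(h'_g)\mid x]=\mathbb E[V_g(x^A)\mid x].
$$

Given $x$, the set $A$ is independent of $(h,h')$. Hence

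$$
\mathbb E\big(M_g(x)-\mathcal Q_g(x)\big)^2=\mathbb E\big[(f(h'_g)-f(h_g))\,(V_g(x^A)-\mathcal Q_g(x))\big].
$$

On the right, replace $\mathcal Q_g(x)$ by $\mathcal Q_g(x^A)$, at cost $C\sqrt s$ by (7). Then replace $A$ by $A\setminus\{g\}$, at cost $2\eta$.

The second factor is now $(V_g-\mathcal Q_g)(x^{A\setminus\{g\}})$. This is an admissible $\psi$ in (11) for the set $A\cup\{g\}$, which has the law of $A$ given $g\in A$. By (10) and Jensen's inequality,

$$
\frac1G\sum_g\mathbb E(M_g-\mathcal Q_g)^2\le C\varepsilon^{\gamma/2}.
$$

Given $x$, the average of $n$ passes has mean $M_g$ and standard deviation at most $1/(2\sqrt n)$. Take square roots and add the error $Cs$ from Step 2. ∎

## B Proofs of the lower bounds

We may assume that all estimates lie in $[0,1]$. Write $k(x\mid h)=\prod_gk(x_g\mid h_g)$, and let $H_2$ be the binary entropy in nats. We prove Theorem 5 first because its decoding argument is used again.

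### B.1 Proof of Theorem 5

The VAE has $z=h$ uniform on $\{0,1\}^G$ and uses its exact posterior as the encoder. Its marginal is uniform. Let

$$
r=\lfloor t^2G/10^4\rfloor,\qquad I_0=\log2-H_2(1/4)>0.13,\qquad N=\lfloor e^{rI_0-6\sqrt r}\rfloor .
$$

Draw $N$ independent uniform codewords in $\{0,1\}^r$. Under $\Pi$, the first $r$ genes form a uniformly chosen codeword, and the other genes are independent fair bits. Expectations below include the codebook.

*Step 1: The deficit.* Define the score of a codeword as the logarithm of $2^r$ times its likelihood. The score $\iota$ of the true codeword is a sum of $r$ i.i.d. terms, with mean $rI_0$ and variance $\frac3{16}r\log^23\le r/4$. For any other codeword, the exponential of the score has conditional mean 1. By Jensen's inequality, for large $r$,

$$
\mathbb E\Delta\le\mathbb E\log(1+e^\iota/N)\le\log2+\mathbb E(\iota-\log N)_+\le7\sqrt r.
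$$

By Markov's inequality, $\Delta\le100\sqrt r\le t\sqrt G$ except with probability $0.07$.

*Step 2: The true posterior nearly determines the codeword.* Decode to the first codeword with score at least $\log N+\sqrt r$. By the inequalities of Chebyshev and Markov, this errs with probability at most $0.01+e^{-\sqrt r}$. For $g\le r$, it follows that

$$
\mathbb E|\mathcal Q_g-h_g|=2\,\mathbb E[\mathcal Q_g(1-\mathcal Q_g)]\le2\,\mathbb E\min(\mathcal Q_g,1-\mathcal Q_g)\le0.02+o(1).
$$

*Step 3: The estimator does not.* Suppose there are at most $e^{r/10}$ training cells. With probability $1-o(1)$, none uses the codeword index of the test cell. On that event, the test pair $(h,x)$ is independent of the training data and $h$ is uniform. Hence $\mathbb E|\hat{\mathcal Q}_g-h_g|\ge1/4-o(1)$.

The expected error on the first $r$ genes thus averages at least $0.23-o(1)$. Discarding the codebooks with $\Delta>t\sqrt G$ removes at most $0.07$. Some remaining codebook has $\mathrm{MAE}\ge0.15\,r/G$. ∎

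### B.2 Proof of Theorem 4

*Step 1: A frozen posterior draw.* Let $\Pi$ be any prior on $\{0,1\}^G$. Take a latent index $j\ge1$ with $p(j)=j^{-1-1/G}/\zeta(1+1/G)$, and note that $\zeta(1+1/G)\le G+1$. The decoder is a table whose entries are drawn i.i.d. from $\Pi$.

For each $x$, independently draw $\ell$ from the posterior law of the Hamming distance $\mathrm{dist}(h,x)$. The encoder is the point mass at the first index $J$ whose entry is at distance $\ell$ from $x$.

The likelihood has a constant value $k_\ell$ on that sphere. Over the randomness of the construction, entry $J$ is therefore an exact posterior draw.

Let $w$ be the $\Pi$-mass of the sphere. Then $\Pr(\ell\mid x)=wk_\ell/P(x)$. Since $J$ is geometric, $\mathbb E[\log J\mid x,\ell]\le\log(1/w)$. It follows that

$$
\begin{aligned}
\mathbb E\Delta&=\mathbb E\log\frac{P(x)}{p(J)k_\ell}\\
&\le\log(G+1)+H(\ell\mid x)+\frac{H(\ell\mid x)+I(h;x)}G\\
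&\le D_G:=2\log(G+1)+2.
\end{aligned}
$$

*Step 2: Proof of part 1.* Take $\Pi$ uniform, so that $\mathcal Q_g\in\{1/4,3/4\}$. Fix a realization of Step 1 with deficit at most $D_G$. Let $a=\min(1,(D-\log2)/D_G)$, and let $E$ consist of the $\lfloor a2^G\rfloor$ inputs with the smallest pointwise deficit.

Form the equal mixture of the table model and the true model, on disjoint latent spaces. Use the frozen encoder on $E$ and the true posterior elsewhere. The deficit is at most $\log2+aD_G\le D$.

On $E$, every plugin value is 0 or 1. The MAE is therefore at least $P(E)/4\ge a/8$ for large $G$, which proves part 1.

*Step 3: A Gaussian VAE.* Partition $[0,1)$ into intervals of lengths $p(j)$. Let the decoder equal entry $j$ on the $j$th interval and equal zero outside $[0,1)$. Use the prior $\mathrm{Normal}(0,1)$. Let the encoder be normal, centered at the midpoint of interval $J$, with standard deviation $p(J)/G$.

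Its KL divergence from the prior is at most $\log(G/p(J))+1/2$. It leaves its interval with probability at most $4/G^2$, and the log-likelihood varies by at most $G\log3$. Hence $\mathbb E\Delta\le D_G+\log G+O(1)\le4\log G$ for large $G$.

The encoder reveals only $J$, and each decoder call reveals at most one table entry.

*Step 4: A hard prior.* Draw $N=\lceil e^{G/100}\rceil$ independent uniform centers $\xi^1,\dots,\xi^N\in\{0,1\}^G$. Under $\Pi$, choose a label uniformly and flip each bit of its center with probability $1/4$. Attach labels to all table entries and training cells.

Let $i$ be the label of entry $J$, let $h'$ be that entry, and put $\xi=\xi^i$. By Step 1, the centers and $(i,h',x)$ have the same joint law as in the generative process. Thus $\xi\to h'\to x$ is a chain of independent bit flips started from a uniform vector. It is independent of $i$ and of the other centers.

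The channel from $\xi$ to $x$ flips bits with probability $3/8$, and $\log2-H_2(3/8)>0.03>1/100$. The threshold decoder of B.1 therefore recovers $i$ from $x$ and the centers with error probability $o(1)$. Consequently the posterior probability of label $i$ tends to 1 in mean, and

$$
\mathbb E\,|\mathcal Q_g(x)-\beta(\xi_g,x_g)|=o(1)\tag{12}
$$

uniformly in $g$. Here $\beta(\xi_g,x_g)=\Pr(h_g=1\mid\xi_g,x_g)$. Its values are $\beta(1,1)=0.9$, $\beta(0,1)=\beta(1,0)=0.5$ and $\beta(0,0)=0.1$.

*Step 5: The procedure cannot learn $\xi$.* Give the procedure the extra information

$$
\Xi=\big(x,\ h',\ i,\ (\xi^{i'})_{i'\ne i},\ U\big),\qquad U=\mathrm{dist}(\xi,x).
$$

Replace by a blank every training cell with label $i$, and every table entry other than $J$ with label $i$.

Given the centers and $(i,h',x)$, the index $J$ is geometric with parameter $w$. Earlier entries are independent draws from $\Pi$ conditioned to lie off the sphere. Later entries are independent draws from $\Pi$.

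The probability that a draw with label $i$ lies on the sphere depends on $\xi$ only through $U$. Hence $J$, the blanked table and the blanked training data are jointly independent of $\xi$ given $\Xi$.

We have $w\le3/4$, as one sees by conditioning on the label and all bits but one. Given $(\Xi,J)$, the entries are independent, and each is blank with probability at most $1/(N(1-w))\le4/N$. A procedure with budget $n\le e^{G/200}$ therefore meets a blank with probability at most $5n/N=o(1)$. Outside that event, its output agrees with its output on the blanked data.

The latter output is independent of $\xi$ given $(x,h',U)$. Since $\beta(1,x_g)-\beta(0,x_g)=0.4$, its mean absolute distance from $\beta(\xi_g,x_g)$ is at least

$$
0.4\ \mathbb E\min_{b\in\{0,1\}}\Pr(\xi_g=b\mid x,h',U).
$$

Without $U$, this minimum equals $1/4$. Given $(x,h')$, the bits of $\xi$ are independent, so

$$
\sum_gI(\xi_g;U\mid x,h')\le I(\xi;U\mid x,h')\le\log(G+1).
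$$

By Pinsker's inequality, conditioning on $U$ lowers the minimum by $o(1)$ on average over $g$. With (12), the expected MAE is at least $0.1-o(1)$.

Finally, $\Delta>400\log G$ with probability at most $0.01$. Some realization therefore has $\Delta\le400\log G$ and MAE at least $0.08$. ∎

## C Remaining proofs

### C.1 Proof of Proposition 1

In part 1, $K$ is injective on a finite-dimensional space. Hence $\|K(f\mu)\|\le\|\mu\|\le L\|K\mu\|$ for some $L$.

In part 2, Assumption 1 follows from the boundedness of the means. For Poisson noise and a multi-index $a$,

$$
h^a\,k(v\mid h)=\frac{(v+a)!}{v!}\,k(v+a\mid h).
$$

For $\|\mu\|\le1$, Cauchy–Schwarz then gives

$$
\|K(h^a\mu)\|\le\sum_v|v|^{|a|}\,|K\mu(v)|\le\|K\mu\|^{1/2}\Big(\sup_h\sum_v|v|^{2|a|}k(v\mid h)\Big)^{1/2}.
$$

Thus polynomials are regular with $\gamma=1/2$.

For negative binomial noise of shape $r$, each coordinate has law $c_v(1-\omega)^r\omega^v$, where $\omega=h/(h+r)$ and $c_v=\binom{v+r-1}{v}$. Multiplication by $\omega^a$ shifts $v$ to $v+a$, with a factor $c_v/c_{v+a}$ that is bounded in $v$. Thus polynomials in $\omega$ are regular with $\gamma=1$.

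In both cases, Bernstein polynomials approximate any continuous $f$ uniformly and keep its values in $[0,1]$. ∎

### C.2 Proof of Corollary 1

Condition on $x$ and the procedure's randomness. If $\mathcal L$ is nonempty, its expected false discovery proportion is at most

$$
\frac1{|\mathcal L|}\sum_{g\in\mathcal L}(1-\mathcal Q_g)\le\alpha+\frac1{\tau G}\sum_g|\hat{\mathcal Q}_g-\mathcal Q_g|.
$$

Taking expectations proves the first claim.

Replacing $f$ by a regular $\tilde f$ changes each of the three MAEs by at most $2\|f-\tilde f\|_\infty$. Apply Theorems 1–3 to $\tilde f$, let $G\to\infty$, and then let $\tilde f\to f$. ∎
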